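\documentclass[sigconf,nonacm]{acmart}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Symmetric Equilibrium Theorem for Cost Per Action Constrained Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a second price auction with at least two bidders, each maximizing expected value under the same Cost Per Action (CPA) target $T$, imposed in expectation. Heymann showed that, for i.i.d.\ values, the only symmetric equilibrium is to bid $T/\gamma$ times one's value. Here $\gamma$ is the ratio of the expected second highest value to the expected highest value.

We give a short proof of existence and almost everywhere uniqueness. It rests on one lemma: if all bidders use the same rule, then switching to a linear bid on any set of values strictly increases the corresponding quasi-linear payoff, unless the bid is almost surely unchanged. Balancing two such switches forces linearity, and one more switch gives the slope. No best reply theorem or first order condition is needed.

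The proof covers all measurable bid functions and all atomless value distributions with finite mean, with ties broken uniformly at random.
\end{abstract}
\maketitle

\section{Introduction}

Why should two identical advertisers, both aiming at a given average cost per click, end up bidding in proportion to their click probabilities? Say these probabilities are independent and uniform on $[0,1]$, the auction is second price, and the target is one dollar per click. If both bid their click probability, the winner gets $2/3$ of a click and pays $1/3$ on average. If both bid twice that, the target is met exactly. It remains to see that this profile is stable, and that no curved or discontinuous rule is stable as well.

Heymann \cite[Theorem 3.3]{heymann} settled the question for any number of bidders with i.i.d.\ values. His proof has three parts. A best reply theorem produces a Lagrange multiplier, by a continuity argument with a separate edge case. The equilibrium multiplier is then computed through an integration by parts and a first order condition. Finally, uniqueness is deduced from the best reply theorem by a local argument, which uses a positive density of the price to beat and a neighborhood on which the candidate differs from the linear bid.

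Bidding under such constraints has since become a field of its own \cite{survey}. One line of work describes the best reply of a single bidder. Aggarwal, Badanidiyuru and Mehta \cite{abm} derive linear bids from linear programming duality. Alimohammadi, Mehta and Perlroth \cite[Claim 4.3]{amp} consider a continuum of queries with known prices, and obtain a threshold rule by swapping two sets of queries of equal cost. Another line studies the existence and complexity of equilibria in which bids are linear by definition \cite{litang,dutting}. We know of no later proof of Heymann's theorem itself.

Our proof bypasses the best reply problem. We show that a nonlinear symmetric profile always lets a bidder obtain more value for the same spending. Only linear profiles remain, and their cost per action is explicit.

Several ingredients are borrowed. The equal-cost swap is the one in \cite{amp}; it is the exchange argument for the fractional knapsack problem \cite{dantzig}, and the same principle underlies the bidding heuristic of \cite{borgs}. Our bidder cannot select auctions by their price, which he does not observe, so the swap has to be carried out with bids. Lemma~\ref{lem:switch} does this. Its first part is Vickrey's observation \cite{vickrey}, and its second part obtains strictness from symmetry, without any regularity. For existence we keep the comparison that ends Appendix B of \cite{heymann}. We apply it directly to the candidate, reading $\gamma$ as a ratio of cost to value as in Appendix A.2 of that paper.

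We first set up the model, then state the lemma and the theorem. Next we recover Heymann's extension to mixtures of first and second price. Last, we observe that the second price proof also covers exchangeable values with a positive joint density. The proofs of the two theorems of Section~\ref{sec:main} are in the appendices.

\section{Assumptions and Notations}
\label{sec:model}

One item is offered to $n\ge2$ bidders with a common target $T>0$. Their values $v_1,\dots,v_n$, counted in actions, are i.i.d.\ with distribution $F$ on $[0,\infty)$. We assume that $F$ has no atom and has a finite mean. This includes the densities on compact intervals considered in \cite{heymann}.

A strategy is a Borel function $b:[0,\infty)\to[0,\infty)$. The highest bid wins, with ties broken uniformly at random, and the winner pays the highest competing bid. In \cite{heymann} the price to beat is assumed to have a density. Ties then have probability zero whatever one bids, so the tie rule plays no role there (see also Remark~\ref{rem:ties}).

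We look at bidder $1$, write $v=v_1$, and fix the strategies of his opponents. Let $p$ be their highest bid, and let $x(\beta)$ be the probability that the bid $\beta$ wins, given their bids. Thus $x$ is nondecreasing, equals $0$ for $\beta<p$ and equals $1$ for $\beta>p$. The expected value and cost of a strategy $b$ are
\[
V(b)=\E\big[v\,x(b(v))\big],\qquad C(b)=\E\big[p\,x(b(v))\big].
\]
We call $b$ \emph{admissible} if $C(b)\le T\,V(b)$; its cost is then finite. It is a \emph{symmetric equilibrium} if, when all opponents use $b$, it is admissible and maximizes $V$ among admissible strategies. Strategies that agree $F$-almost everywhere are identified.

Let $\mu_k=\E\max(v_1,\dots,v_k)$, and let $\nu$ be the expected second highest of the $n$ values. The competition factor of \cite{heymann} is
\begin{equation}
\label{eq:gamma}
\gamma=n\Big(\frac{\mu_{n-1}}{\mu_n}-\frac{n-1}{n}\Big)=\frac{\nu}{\mu_n}.
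\end{equation}
To see the second equality, delete each of the $n$ values in turn. The maximum of those left is $n-1$ times the highest value and once the second highest, so $n\mu_{n-1}=(n-1)\mu_n+\nu$. The values are almost surely positive and distinct, hence $0<\gamma<1$.

If everybody bids $av$ with $a>0$, the highest value wins, so $V=\mu_n/n$ and $C=a\nu/n$. If $a=0$, then $V=\E v/n$ and $C=0$. In both cases
\begin{equation}
\label{eq:linear}
V>0\quad\text{and}\quad C=a\gamma V .
\end{equation}

\section{Bidding at the Symmetric Equilibrium}
\label{sec:main}

We treat the second price auction first. The mixed payment rules come afterwards and are not used in its proof.

\subsection{Second Price}

Given a strategy $b$, a slope $c>0$ and a Borel set $A$ of values, let $b_A$ be the strategy that bids $cv$ on $A$ and $b(v)$ elsewhere. We call $b_A$ a \emph{switch}, and say it is \emph{nontrivial} if $\Prob(b_A(v)\neq b(v))>0$.

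\begin{lemma}[Switching]
\label{lem:switch}
Let $c>0$.
\begin{enumerate}
\item[(i)] Against any opponents, the strategy $v\mapsto cv$ maximizes $cV-C$.
\item[(ii)] If all opponents use $b$ and $C(b)<\infty$, then every nontrivial switch satisfies
\[
c\,\big(V(b_A)-V(b)\big)>C(b_A)-C(b).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any strategy $b$, put
\[
D=(cv-p)\,\big(x(cv)-x(b(v))\big).
\]
Since $x(cv)=1$ when $cv>p$ and $x(cv)=0$ when $cv<p$, we have $D\ge0$. Taking expectations gives (i).

In (ii), the left side minus the right side is $\E[D\,\one_A(v)]$. So we need $D\,\one_A(v)\ne0$ with positive probability. As the switch is nontrivial, there is a rational $q$ for which one of the sets
\[
\{v\in A: b(v)<q<cv\},\qquad \{v\in A: cv<q<b(v)\}
\]
has positive probability. Call it $B$, and condition on the event that all $n$ values lie in $B$, which has positive probability too.

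In the first case $p<q<cv$ and $x(cv)$ is identically $1$. In the second case $cv<q<p$ and $x(cv)$ is identically $0$. But by symmetry $x(b(v))$ has conditional mean $1/n$, which is neither $0$ nor $1$. Hence both factors of $D$ are nonzero with positive probability on this event.
\end{proof}

\begin{theorem}[Equilibrium Bid, {\cite[Theorem 3.3]{heymann}}]
\label{th:main}
Under the assumptions of Section~\ref{sec:model}, the strategy
\[
b^*(v)=\frac{T}{\gamma}\,v
\]
is a symmetric equilibrium, and every symmetric equilibrium equals $b^*$ almost everywhere.
\end{theorem}

\paragraph{Discussion}
The proof is in Appendix~\ref{app:main}. Existence is a single chain of inequalities, based on \eqref{eq:linear} and part (i) of the lemma.

Part (ii) says that raising one's bids to the line $cv$ buys actions for less than $c$ each, while lowering them to that line gives up actions that cost more than $c$ each. A nonlinear rule lies partly below and partly above some such line. The bidder can then let the savings on one part pay for the purchases on the other, and he ends up with more value. The target $T$ enters only afterwards, to select the slope.

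We never need to know that best replies exist, or that an equilibrium is monotone, continuous or free of ties.

\subsection{Generalization}

Fix $\kappa\in[0,1]$ and let a winner who bids $\beta$ pay $(1-\kappa)\beta+\kappa p$. The cost $C$ is now computed with this payment. Suppose that the support of $F$ is a compact interval $I$. Let $\hat b$ be a symmetric equilibrium of the standard auction with this rule: for each $v\in I$, the bid $\hat b(v)$ maximizes expected value minus payment against opponents using $\hat b$.

\begin{theorem}[Mixed Payments, {\cite[Theorem 3.4]{heymann}}]
\label{th:mixed}
In this setting, $(T/\gamma)\,\hat b$ is a symmetric equilibrium of the CPA constrained auction with the same payment rule.
\end{theorem}

The existence half of Theorem~\ref{th:main} carries over, with classical revenue equivalence in place of \eqref{eq:linear}; see Appendix~\ref{app:mixed}. As in \cite{heymann}, uniqueness is not asserted for $\kappa<1$.

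\section{Robustness of the Equilibrium}

Correlated values are left as a question in \cite{heymann}. The proof of Theorem~\ref{th:main} uses so little independence that it answers the following case.

\begin{theorem}[Correlated Values]
Suppose that the law of $(v_1,\dots,v_n)$ is invariant under permutations, and that $\E v_1<\infty$. Suppose also that it has a density which is positive on $I^n$ and zero elsewhere, for an interval $I\subset[0,\infty)$. Then Theorem~\ref{th:main} holds for the second price auction, with $\gamma$ computed from \eqref{eq:gamma} under the joint law.
\end{theorem}

\begin{proof}
Besides symmetry and the finite mean, the proofs of \eqref{eq:gamma}, \eqref{eq:linear}, Lemma~\ref{lem:switch} and Theorem~\ref{th:main} use three facts. Each value is atomless. The values are almost surely distinct. If $\Prob(v_1\in B)>0$, then all $n$ values lie in $B$ with positive probability. All three follow from the assumption on the density.
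\end{proof}

\begin{remark}
\label{rem:ties}
Some hypothesis on ties is necessary for uniqueness.
\end{remark}
Suppose that tied bidders all lose, and that the price to beat is not required to have a density. Let the values lie in $[0,1]$ and let everybody bid $T+1$. Nobody wins or pays. Any deviation that wins with positive probability violates the constraint, so this is a second symmetric equilibrium. Uniform tie-breaking excludes it, and so does the density assumption of \cite{heymann}.

\begin{remark}
Atoms of $F$ cannot be allowed in general.
\end{remark}
Let all values equal $1$. A common bid $q>T$ is not admissible. Against a common bid $q\le T$, any higher bid is admissible and always wins. So no bid function is a symmetric equilibrium.

\section{Conclusion}

The symmetric equilibrium of the CPA constrained second price auction follows from Vickrey's inequality, a strict version of it for symmetric profiles, and one exchange at constant cost. Symmetry is what makes every nontrivial switch affect the outcome. Without it other equilibria can appear, as an example in \cite{heymann} shows. It would be interesting to know which of them survive a small reserve price, in the spirit of the classification of \cite{blume} for unconstrained bidders.

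\begin{thebibliography}{12}

\bibitem{abm}
G.~Aggarwal, A.~Badanidiyuru and A.~Mehta.
Autobidding with constraints. In \emph{Web and Internet Economics (WINE)}, 2019.

\bibitem{survey}
G.~Aggarwal et al.
Auto-bidding and auctions in online advertising: a survey. arXiv:2408.07685, 2024.

\bibitem{amp}
Y.~Alimohammadi, A.~Mehta and A.~Perlroth.
Incentive compatibility in the auto-bidding world. arXiv:2301.13414, version of May 2024.

\bibitem{blume}
A.~Blume and P.~Heidhues.
All equilibria of the Vickrey auction. \emph{Journal of Economic Theory}, 114(1):170--177, 2004.

\bibitem{borgs}
C.~Borgs, J.~Chayes, O.~Etesami, N.~Immorlica, K.~Jain and M.~Mahdian.
Dynamics of bid optimization in online advertisement auctions. In \emph{WWW}, pages 531--540, 2007.

\bibitem{dantzig}
G.~B. Dantzig.
Discrete-variable extremum problems. \emph{Operations Research}, 5(2), 1957.

\bibitem{dutting}
P.~D\"utting, Y.~Li, R.~Paes Leme, K.~Spendlove and Y.~Teng.
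Autobidding equilibria in sponsored shopping. arXiv:2602.21966, 2026.

\bibitem{heymann}
B.~Heymann.
Cost per action constrained auctions. arXiv:1809.08837, 2018. Published by ACM in 2019, doi:10.1145/3338506.3340269. We follow the arXiv numbering.

\bibitem{krishna}
V.~Krishna. \emph{Auction Theory}. Academic Press, second edition, 2009.

\bibitem{litang}
J.~Li and P.~Tang.
Vulnerabilities of single-round incentive compatibility in auto-bidding: theory and evidence from ROI-constrained online advertising markets. In \emph{IJCAI}, 2024.

\bibitem{myerson}
R.~B. Myerson.
Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{vickrey}
W.~Vickrey.
Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

Set $\alpha=T/\gamma$, so that $\alpha>T$.

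\paragraph{Existence}
Let the opponents use $b^*$. By \eqref{eq:linear}, $C(b^*)=T\,V(b^*)$, so $b^*$ is admissible. For any admissible $b$, Lemma~\ref{lem:switch}(i) gives
\begin{equation}
\label{eq:chain}
\begin{aligned}
(\alpha-T)V(b)&\le\alpha V(b)-C(b)\\
&\le\alpha V(b^*)-C(b^*)=(\alpha-T)V(b^*).
\end{aligned}
\end{equation}
Hence $V(b)\le V(b^*)$.

\paragraph{Uniqueness}
Let $b$ be a symmetric equilibrium, used by all opponents, and let $\sigma=T\,V(b)-C(b)\ge0$ be its slack. The extra cost of a switch to the slope $c$ on $A$ is
\[
\Delta(A)=C(b_A)-C(b)=\E\big[\one_A(v)\,p\,\big(x(cv)-x(b(v))\big)\big].
\]
The integrand is integrable, because $p\,x(cv)\le cv$ and $C(b)<\infty$. We claim that
\begin{equation}
\label{eq:star}
\text{no nontrivial switch has } 0\le\Delta(A)\le\sigma .
\end{equation}
Indeed, such a switch would have $V(b_A)>V(b)$ by Lemma~\ref{lem:switch}(ii). It would also be admissible, since $C(b_A)\le C(b)+\sigma=T\,V(b)<T\,V(b_A)$.

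\emph{The bid is linear.}
If $b(v)/v$ is not almost surely constant, choose $c>0$ such that
\[
L=\{v:b(v)<cv\}\quad\text{and}\quad H=\{v:b(v)>cv\}
\]
both have positive probability. As $x$ is nondecreasing, $\Delta(H)\le0\le\Delta(L)$.

Suppose $\Delta(L\cup H)\ge0$, and let $A_s=H\cup\big(L\cap[0,s)\big)$ for $s\in[0,\infty]$. Since $F$ has no atom, $\Delta(A_s)$ moves continuously from $\Delta(H)\le0$ to $\Delta(L\cup H)\ge0$, so it vanishes for some $s$. This switch is nontrivial because $A_s\supset H$, contradicting \eqref{eq:star}. If $\Delta(L\cup H)<0$, exchange the roles of $L$ and $H$. Thus $b(v)=av$ almost surely, for some $a\ge0$.

\emph{The slope is $\alpha$.}
By \eqref{eq:linear}, $\sigma=(T-a\gamma)V(b)$ with $V(b)>0$, so $a\le\alpha$. Suppose $a<\alpha$, so that $\sigma>0$. Since $F$ has no atom, there is a set $A$ with $0<\E[\alpha v\,\one_A(v)]\le\sigma$. The switch to the slope $\alpha$ on $A$ is nontrivial. It raises the bid, and the bid $\alpha v$ never pays more than $\alpha v$, so $0\le\Delta(A)\le\sigma$. This contradicts \eqref{eq:star}, and therefore $a=\alpha$. \qed

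\section{Proof of Theorem~\ref{th:mixed}}
\label{app:mixed}

We first check that, when everybody uses $\hat b$,
\begin{equation}
\label{eq:re}
V(\hat b)=\mu_n/n,\qquad C(\hat b)=\nu/n .
\end{equation}
This is classical revenue equivalence \cite{myerson,krishna}. We recall the argument because $\hat b$ is not assumed to be increasing.

Suppose that some bid $q$ has positive probability. A bidder who bids $q$ then ties at the price $q$ with positive probability. If his value exceeds $q$ he gains by bidding slightly more, and if it is below $q$ he gains by bidding slightly less. So only the value $q$ can bid $q$, a contradiction. The distribution function $K$ of $\hat b(v)$ is therefore continuous, and $k(v)=K(\hat b(v))$ is uniformly distributed on $[0,1]$.

A bidder with value $t\in I$ wins with probability $w(t)=k(t)^{n-1}$. Let $u(t)$ be his expected value minus payment. As a bidder with value $t'$ could bid $\hat b(t)$, we have $u(t')\ge u(t)+(t'-t)w(t)$. Hence $w$ and $k$ are nondecreasing, and $u(t)=u(\ell)+\int_\ell^t w$, where $\ell=\min I$. Moreover,
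\[
k(t)=\Prob\big(k(v)<k(t)\big)\le F(t)\le\Prob\big(k(v)\le k(t)\big)=k(t).
\]
So $w=F^{n-1}$. In particular the value $\ell$ wins with probability zero, and $u(\ell)=0$. Thus $w$ and $u$ depend neither on $\kappa$ nor on $\hat b$. They are those of truthful bidding in the second price auction, which gives \eqref{eq:re}.

Now multiply all bids by $\alpha=T/\gamma$, as in \cite{heymann}. The allocation is unchanged and all payments are multiplied by $\alpha$. Since $\hat b$ maximizes $V-C$ against $\hat b$, the strategy $b^*=\alpha\hat b$ maximizes $\alpha V-C$ against $b^*$. By \eqref{eq:re} it satisfies $C(b^*)=\alpha\nu/n=T\,V(b^*)$. The chain \eqref{eq:chain} then shows that $b^*$ is a symmetric equilibrium. \qed

\end{document}
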